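# How much extra budget buys the optimum in the bilevel knapsack problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DeNegre's bilevel knapsack problem, a leader deletes items within a budget, and a follower packs a knapsack of capacity $B$ from the rest. Caprara, Carvalho, Lodi, and Woeginger proved that this problem is NP-complete under unary encodings, even when profits equal weights. We ask by what factor the budget must grow so that an efficient leader can do as well as an optimal one. For their variant with $n$ items, the factor $O(\log(nB))$ suffices in pseudopolynomial time. For arbitrary profits and weights in binary, the factor $O(\log(n/\varepsilon))$ suffices to come within $1+\varepsilon$ of the optimum, in time polynomial in the input length and $1/\varepsilon$. Both algorithms are randomized and never err, and their time bounds hold in expectation. In neither result can the exponent of the logarithm be lowered to a constant below one, unless NP has randomized quasi-polynomial time algorithms.

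**Key words.** bilevel programming, knapsack problem, interdiction, resource augmentation, approximability

**AMS subject classifications.** 90C27, 90C60, 68W25

## 1. Introduction

An interdiction problem is a bilevel program whose two players have opposite goals. The leader moves first and spends a budget on deleting resources. The follower then optimizes over what is left. A leader who cannot compute an optimal move can compromise in two ways: he can accept a worse objective value, or he can overspend. For knapsack problems the first compromise has been studied in depth. This paper is about the second.

**Bilevel knapsack problems and their approximation.** Knapsack interdiction was introduced by DeNegre [7]. Caprara, Carvalho, Lodi, and Woeginger [4] studied the variant DNeg, in which the follower's profits equal his weights. They proved that it is $\Sigma_2^p$-complete and designed a polynomial time approximation scheme (PTAS). They also showed, by encoding vertex cover with Sidon sequences, that DNeg is NP-complete under unary encodings. For $\Sigma_2^p$-completeness with unit deletion costs, see Boggio Tomasaz et al. [15] and Grüne and Wulf [11].

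Chen, Wu, and Zhang [6] extended the PTAS to arbitrary profits and weights. Weninger [16] bounds its running time by $n^{\tilde O(1/\varepsilon^4)}$ and gives a much faster $(2+\varepsilon)$-approximation.

The result closest to ours is a bicriteria algorithm, also from [6]. Combined with a standard approximation scheme for the follower, it comes within $1+\varepsilon$ of the optimum in fully polynomial time, and exceeds the budget by a factor $O(1/\varepsilon)$. For matching the optimum of DNeg exactly, this gives the factor $O(B)$.

The reduction in [4] raises a question that seems not to have been asked. Vertex cover becomes easy once the budget may be doubled. *Is the same true for unary DNeg, and if not, what is the right factor?* The natural covering linear program does not help. Take $2B$ items of unit size and unit cost. Deleting a fraction $1/B$ of every item costs 2 and fractionally hits every way of filling the knapsack, whereas an actual leader must delete $B+1$ items.

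**Our contributions.** The right factor is essentially logarithmic.

- For DNeg, the optimal value can be matched with $O(\log(nB))$ times the budget, in expected pseudopolynomial time (Corollary 5.2). We know of no earlier guarantee below a power of $n$ or $B$.
- For general knapsack interdiction in binary, a value within $1+\varepsilon$ of the optimum can be reached with $O(\log(n/\varepsilon))$ times the budget, in expected fully polynomial time (Theorem 5.1). This improves the factor of [6] whenever $1/\varepsilon$ grows faster than $\log n$. For $\varepsilon=1/n$ the improvement is exponential.
- The exponent of the logarithm is optimal in both results, unless NP has randomized quasi-polynomial time algorithms (Theorem 3.1).

Both algorithms come from Theorem 4.1, which applies to integer vectors of any dimension. If the vectors have $M$ different subset sums, then the cheapest way of destroying all representations of given targets can be approximated within $O(\log M)$, in expected time polynomial in $M$ and the input length.

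The algorithm follows the round-or-cut method of Carr et al. [5]. It deletes items independently at random, according to a fractional point. If a solution of the follower survives, we use the deleted items as substitutes for the items of that solution. Every item receives a *repair time*, and we show that any set of small total repair time can be replaced all at once. This yields a valid inequality that is likely to cut off the fractional point.

Several ingredients are borrowed. Keeping random substitutes in reserve is the idea of the absorption method [14], and repair times play a role similar to the inverse edge strengths of Benczúr and Karger [2]. The counting step in Lemma 4.4 is modeled on the encoding arguments of Alweiss et al. [1] and of Park and Pham [13]. Lemma 4.5 adapts the one-inclusion predictor of Haussler, Littlestone, and Warmuth [12].

**Organization of this paper.** The problems are defined in section 2, and the lower bound is proved in section 3. Section 4 develops the main algorithm, which section 5 applies to bilevel knapsack problems. Section 6 lists open questions.

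## 2. Definitions and preliminaries

The item set is $N=\{1,\dots,n\}$ with $n\ge2$. We write $a(S)=\sum_{i\in S}a_i$, and likewise for all other item data. The symbol $\log$ denotes the binary logarithm. A *Las Vegas algorithm* is a randomized algorithm whose output is always correct.

### 2.1. Knapsack interdiction and the variant DNeg

Item $i$ has a cost $a_i$, a profit $b_i$, and a weight $c_i$. The leader has budget $A$, and the follower has capacity $B\geq 1$. All these numbers are nonnegative integers. Define
$$\mathrm{val}(X)=\max\{b(S): S\subseteq N\setminus X,\ c(S)\le B\},\qquad \mathrm{OPT}=\min\{\mathrm{val}(X): a(X)\le A\}.$$
Problem DNeg is the special case $c=b$. A set $X$ has *budget factor* $\rho$ if $a(X)\le\rho A$. It *matches the optimum* if $\mathrm{val}(X)\le\mathrm{OPT}$. The value OPT always refers to the original budget $A$.

### 2.2. The blocking problem

> **Problem:** BLOCKING
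>
> **Instance:** For every item $i$, a vector $v_i\in\mathbb Z^d$ and nonnegative integers $a_i$ and $c_i$; nonnegative integers $A$ and $B$; a finite set $T\subseteq\mathbb Z^d$ of targets.
>
> **Question:** Call $S\subseteq N$ a *solution* if $v(S)\in T$ and $c(S)\le B$. Call $X\subseteq N$ a *blocker* if it meets every solution. Is there a blocker with $a(X)\le A$?

We call $v(S)$ the *sum* of $S$ and $c(S)$ its *weight*. Let $M$ be the number of different sums of subsets of $N$, or $n+1$ if that is larger. The weights may be huge and do not enter $M$.

The usual dynamic program lists all sums of subsets of a given item set, together with a lightest and a heaviest subset for each sum. Its running time is polynomial in $M$ and the input length.

## 3. Hardness results under unary encodings

**Theorem 3.1.** *The following statements hold for DNeg in unary encoding, even if all costs $a_i$ equal 1.*

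(a) *Unless P = NP, no deterministic polynomial time algorithm matches the optimum with a constant budget factor.*

(b) *Fix $0<\eta<1$. Unless NP has bounded-error randomized quasi-polynomial time algorithms, no bounded-error randomized polynomial time algorithm matches the optimum with budget factor $(\log(nB))^{1-\eta}$.*

(c) *Under the assumption in* (b), *no bounded-error randomized algorithm that is polynomial in the input length and $1/\varepsilon$ achieves $\mathrm{val}(X)\le(1+\varepsilon)\mathrm{OPT}$ with budget factor $(\log(n/\varepsilon))^{1-\eta}$.*

Let $\mathrm{vc}(G)$ denote the size of a smallest vertex cover of a hypergraph $G$. Dinur, Guruswami, Khot, and Regev [8] proved the following problem NP-hard for every fixed $h\ge4$.

> **Problem:** GAP-COVER
>
> **Instance:** An $h$-uniform hypergraph $G$ and an integer $t\geq 1$, such that $\mathrm{vc}(G)\le t$ or $\mathrm{vc}(G)>(h-2)t$.
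>
> **Question:** Is $\mathrm{vc}(G)\le t$?

We first extend the Sidon construction of [4] from pairs to larger sets. A version for triples, with two follower constraints, appears in [6]. Small integers with distinct $f$-fold sums go back to Bose and Chowla [3].

**Lemma 3.2.** *Given an $f$-uniform hypergraph $G$ on $m\ge f\ge2$ vertices, one can construct in time $m^{O(f)}$ the items and the capacity of a DNeg instance with $n,B\le m^{O(f)}$ and the following property. For every $t$, some set $X$ of at most $t$ items has $\mathrm{val}(X)<B$ if and only if $\mathrm{vc}(G)\le t$.*

*Proof.* Let the vertices be $1,\dots,m$, and take a prime $p$ with $m<p\le2m$.

- For every vertex $j$, create an item of size $s_j=\sum_{k=0}^f (j^k\bmod p)\,p^{2k}$.
- Set $B=2(s_1+\dots+s_m)+1$.
- For every edge $e$, create an item of size $B-s(e)$.

The vertex items together have size below $B$, and every edge item has size above $B/2$. Hence a set of total size $B$ consists of one edge item $e$ and a vertex set $W$ with $s(W)=s(e)$.

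Adding vertex sizes in base $p^2$ produces no carries. Thus $|W|=f$, and the first $f$ power sums of $W$ and $e$ agree modulo $p$. As $f<p$, Newton's identities give $\prod_{j\in W}(x-j)=\prod_{j\in e}(x-j)$ over $\mathbb F_p$, so $W=e$. The sets of total size $B$ are therefore exactly the edge items together with their vertices.

(Proof of if.) Deleting the items of a vertex cover hits all these sets.

(Proof of only if.) Replace every edge item in $X$ by one of its vertices. The result is a vertex cover. $\square$

Next we amplify the gap by the standard composition of hypergraphs. The vertices of $G\circ G'$ are the pairs of a vertex of $G$ and a vertex of $G'$. Its edges are the sets $\bigcup_{j\in e}\{j\}\times e_j$, where $e$ is an edge of $G$ and every $e_j$ is an edge of $G'$.

**Lemma 3.3.** $\mathrm{vc}(G\circ G')=\mathrm{vc}(G)\,\mathrm{vc}(G')$.

*Proof.* For a vertex set $X$ of $G\circ G'$, let $W$ consist of those $j$ whose fiber $\{j':(j,j')\in X\}$ covers $G'$. Some edge of $G\circ G'$ avoids $X$ exactly if some edge of $G$ avoids $W$. A smallest cover thus puts a smallest cover of $G'$ into each fiber over a smallest cover of $G$. $\square$

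*Proof of Theorem 3.1.* Take an instance $(G,t)$ of GAP-COVER with $m_0$ vertices. The composition of $r$ copies of $G$ has $m_0^r$ vertices and is $f$-uniform with $f=h^r$. Apply Lemma 3.2 to it, with unit costs and $A=t^r$.

If the answer is YES, then $\mathrm{OPT}<B$. If the answer is NO, then every $X$ with $\mathrm{val}(X)<B$ has $|X|>(h-2)^rA$. Since $\mathrm{val}(X)$ is computable in time polynomial in $n$ and $B$, an algorithm that matches the optimum with budget factor at most $(h-2)^r$ decides the instance.

For (a), take $r=1$ and a sufficiently large constant $h$.

For (b), fix $h\geq 4$ with $h-2\ge h^{1-\eta/2}$, and take the smallest $r$ with $f\ge(\log m_0)^{4/\eta}$. The construction then takes quasi-polynomial time. Since $\log m_0\le f^{\eta/4}$ and $r\le\log f$, for large $m_0$ we have
$$\log(n(B+1))=O(fr\log m_0)\le f^{1+\eta/2}.$$
Consequently $(\log(n(B+1)))^{1-\eta}\le f^{1-\eta/2}\le(h-2)^r$, which proves (b).

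The same estimate proves (c), since the choice $\varepsilon=1/(B+1)$ forces the algorithm to match the optimum. $\square$

## 4. Approximability of the blocking problem

**Theorem 4.1.** *There is a Las Vegas algorithm for BLOCKING that either returns a blocker of cost $O(\log M)\cdot A$, or reports that no blocker has cost at most $A$. Its expected running time is polynomial in $M$ and the input length.*

The proof occupies this section, in which "polynomial" always refers to $M$ and the input length. We assume that the empty set is not a solution, as otherwise no blocker exists.

Frank and Tardos [9] showed how to replace a rational vector of dimension $k$, in polynomial time, by an integer vector with entries of $O(k^3)$ bits, while keeping the sign of its inner product with every vector in $\{-1,0,1\}^k$. Applying this to $(c_1,\dots,c_n,B)$ preserves nonnegativity and leaves the solutions unchanged. We may therefore assume that the set of *tolerances*
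$$\mathcal T=\{0\}\cup\{2^j/n:\ j=0,1,2,\dots,\ 2^j\le c(N)\}$$
has $O(n^3)$ elements. We set
$$q=4n,\qquad L=\lceil\log(4|\mathcal T|M^3)\rceil,\qquad \alpha=1540\,L=O(\log M).$$
No attempt is made to optimize constants.

A *cut* is a vector $w\in[0,12]^n$ whose entries are multiples of $1/q^2$ and which satisfies $w(X)\ge1$ for every blocker $X$.

**Lemma 4.2.** *There is a randomized procedure with polynomial expected running time that does the following for a given rational $x\in[0,1]^n$. With probability at least $1/2$, it returns either a blocker of cost at most $12\alpha\,(a\cdot x)$ or a cut $w$ with $w\cdot x<1$. Otherwise it returns nothing.*

This lemma implies the theorem. Let $Q$ be the polytope of all $x\in[0,1]^n$ with $a\cdot x\le A$ and $w\cdot x\ge1$ for every cut $w$. It contains the incidence vector of every blocker of cost at most $A$, and each of its defining inequalities has polynomial encoding length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or proves it empty, in polynomially many steps and oracle calls [10].

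To answer a query $x$, we first check the box and budget constraints. If they hold, we repeat the procedure until it returns something. A cut answers the query, and a blocker ends the whole algorithm. Should the ellipsoid method output a point of $Q$, we run the procedure on that point, and it can only return a blocker. So we end with a blocker of cost at most $12\alpha A$, or with the knowledge that $Q$ is empty.

It remains to prove Lemma 4.2.

### 4.1. How to repair a solution

A *reservoir* on a set $D\subseteq N$ consists of

- disjoint subsets $H,Z\subseteq D$, whose items are called *holes* and *spares*, respectively;
- a *slot* in $\mathbb Z_q$ for every item of $D$;
- a tolerance $\delta\ge0$.

Holes and spares are called *marked*. Holes will be items that can be added to a solution, and spares will be items that can be taken out of it.

For $s\in\mathbb Z_q$ and $0\le\ell<q$, the *window* $J(s,\ell)$ is the set $\{s,\dots,s+\ell-1\}$ of $\ell$ cyclically consecutive slots. An *exchange* for item $i\in D$ in window $J$ consists of a set $U$ of spares and a set $V$ of holes, all different from $i$ and with slots in $J$, such that
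$$v(V)=v(U)+v_i\qquad\text{and}\qquad c(V)\le c(U)+c_i+\delta. \tag{1}$$
Item $i$ is *stuck* at $J$ if there is no exchange for $i$ in $J$, and $i$ is not itself a marked item with slot in $J$. An item that is stuck at $J$ is also stuck at every window contained in $J$.

The *repair time* $\tau_i\in[0,1]$ is the fraction of the $q^2$ pairs $(s,\ell)$ for which $i$ is stuck at $J(s,\ell)$. The *gain* of the reservoir is
$$g=\max\{c(U)-c(V):\ U\subseteq Z,\ V\subseteq H,\ v(U)=v(V)\}\ \ge 0 .$$
The dynamic program of section 2.2 computes the repair times and the gain in polynomial time.

**Lemma 4.3.** *Let $S\subseteq N$ contain all spares and no holes of a reservoir on $D$, and let $X\subseteq D$ satisfy $\tau(X)<1/12$. Then there is a set $S'\subseteq N\setminus X$ with $S'\setminus D=S\setminus D$, $v(S')=v(S)$, and $c(S')\le c(S)+n\delta$.*

*Proof.* List $X$ as $i_1,\dots,i_k$ by nonincreasing repair time, and let $\ell_j=\lfloor2q\tau_{i_j}\rfloor$. Then $\sum_j\ell_j<q/6$.

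For a fixed start $s$, the lengths $\ell$ for which $i_j$ is stuck at $J(s,\ell)$ form an initial segment of $0,\dots,q-1$. Averaged over $s$, this segment has $q\tau_{i_j}$ elements. By Markov's inequality, there are at least $q/2$ starts $s$ such that $i_j$ is not stuck at $J(s,\ell_j)$.

For $j=1,\dots,k$ we choose such a window $J_j$ of length $\ell_j$. We require it to be disjoint from $J_1,\dots,J_{j-1}$ and to avoid the slots of $i_1,\dots,i_j$. These requirements exclude at most
$$\sum_{j'<j}(\ell_{j'}+\ell_j)+j\ell_j\ \le\ 3\sum_{j'\le j}\ell_{j'}\ <\ q/2$$
starts, so the choice is possible. As $J_j$ avoids the slot of $i_j$, it contains an exchange $(U_j,V_j)$ for $i_j$.

Now start from $S$ and process $j=1,\dots,k$ in order. If the current set contains $i_j$, remove $U_j\cup\{i_j\}$ and add $V_j$. This is possible because no earlier step has touched an item with slot in $J_j$. Item $i_j$ never returns, since all later windows avoid its slot. By (1), every step preserves the sum and adds at most $\delta$ to the weight. $\square$

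### 4.2. How to bound the repair times

Repair times are small if holes and spares are sampled at the same rate.

**Lemma 4.4.** *Fix $D\subseteq N$, a tolerance $\delta\geq 0$, and numbers $z_i\in[0,1/3]$. Let every $i\in D$ independently be a hole with probability $z_i$, a spare with probability $z_i$, and unmarked otherwise. Choose the slots uniformly, independently of each other and of the marks. Then $\Lambda=\sum_{i\in D}z_i\tau_i$ satisfies*
$$\mathbb E\big[\mathbf 1_{\{g\le2n\delta\}}\exp(\Lambda/8)\big]\le2M .$$

*Proof.* Let $K(s,\ell)$ be the set of items stuck at $J(s,\ell)$, and let $\Lambda_s=\frac1q\sum_{\ell=0}^{q-1}z(K(s,\ell))$. Then $\Lambda$ is the average of the $\Lambda_s$. By convexity and rotational symmetry, it suffices to prove the bound for $\Lambda_0$. Write $K_\ell=K(0,\ell)$.

Call a spare with slot $\ell$ a *record* if it belongs to $K_\ell$ and is the only marked item in its slot. Let $r$ be the number of records. We show that a large $\Lambda_0$ forces many records, and then that many records are unlikely.

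*First step.* Reveal the marked items slot by slot. Just before slot $\ell$ is revealed, the set $K_\ell$ is known and contains only unrevealed items. The unrevealed items are conditionally independent. Such an item $i$ is a spare in slot $\ell$ with probability
$$\frac{z_i/q}{1-2z_i\ell/q}\in\Big[\frac{z_i}{q},\frac1q\Big],$$
and it is a hole in that slot with the same probability. Hence slot $\ell$ contains a record with conditional probability at least
$$\sum_{i\in K_\ell}\frac{z_i}q\Big(1-\frac{2n}q\Big)=\frac{z(K_\ell)}{2q}.$$
If $r_\ell$ is the indicator of this event, the conditional expectation of $2^{-r_\ell}$ is at most $\exp(-z(K_\ell)/(4q))$. Iterating over $\ell$ gives
$$\mathbb E\big[2^{-r}\exp(\Lambda_0/4)\big]\le1. \tag{2}$$

*Second step.* Condition on the slots, and order $D$ by slot, breaking ties by index. For distinct $U,U'\subseteq D$, say that $U'$ *precedes* $U$ if the last item of their symmetric difference lies in $U$. For $U\subseteq W\subseteq D$, call $U$ *distinguished in $W$* if every $U'\subseteq W$ with $v(U')=v(U)$ satisfies

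(i) $c(U')\ge c(U)-2n\delta$, and

(ii) $c(U')>c(U)+\delta$ whenever $U'$ precedes $U$.

If two distinguished sets have the same sum, their weights differ by more than $\delta$ and by at most $2n\delta$. So at most $2n$ of them share a sum, and at most one does if $\delta=0$. Every $W$ thus has at most $2nM$ distinguished subsets.

We claim that if $g\le2n\delta$, then every set $U$ of records is distinguished in $H\cup U$. Let $U'\subseteq H\cup U$ have the same sum as $U$. Then $U\setminus U'$ consists of spares, $U'\setminus U$ consists of holes, and these two sets have equal sums. The definition of $g$ yields (i).

For (ii), let $U'$ precede $U$. Let $i\in U$ be the last item of the symmetric difference, and let $\ell$ be its slot. Since $i$ is a record, all other items of the symmetric difference have slots below $\ell$. If $c(U')\le c(U)+\delta$, then $(U\setminus U')\setminus\{i\}$ and $U'\setminus U$ form an exchange for $i$ in $J(0,\ell)$. This contradicts $i\in K_\ell$, and the claim follows.

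Holes and spares have the same probabilities. For all $U\subseteq W\subseteq D$ this gives
$$\Pr[H=W\setminus U\text{ and }U\subseteq Z]=\prod_{i\in W}z_i\prod_{i\in D\setminus W}(1-z_i)=\Pr[H=W].$$
There are $2^r$ sets of records, so the claim implies
$$\mathbb E\big[\mathbf 1_{\{g\le2n\delta\}}2^{r}\big]\le\sum_{W\subseteq D}\ \sum_{U\text{ distinguished in }W}\Pr[H=W]\le2nM. \tag{3}$$
This holds for every choice of slots, and hence unconditionally.

By (2), (3), and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_{\{g\le2n\delta\}}\exp(\Lambda_0/8)\big]\le\sqrt{2nM}\le2M.\qquad\square$$

### 4.3. How to predict the follower

Lemma 4.4 needs a set $D$ that is fixed before the holes are drawn, whereas the follower chooses his solution after seeing the deletions. We now show that he need not adapt much: his choice on a random half of the items can be predicted from the other half with few mistakes.

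Give item $i$ the *key* $2^{n+1}c_i+2^i$. Different sets have different total keys, and lighter sets have smaller keys. A set $S\subseteq R$ is *canonical in $R$* if it has the smallest key among the subsets of $R$ with sum $v(S)$. The family $\mathcal C(R)$ of canonical sets has the following properties.

- It has at most $M$ members and can be computed in polynomial time.
- If $R$ contains a solution, then some member of $\mathcal C(R)$ is a solution.
- If $S\in\mathcal C(R)$ and $R'\subseteq R$, then $S\cap R'\in\mathcal C(R')$. Otherwise, replacing $S\cap R'$ would lower the key of $S$ without changing its sum.

Let $G(R)$ be the graph on $\mathcal C(R)$ in which two sets are adjacent if they differ in exactly one item. A nonempty subgraph of a hypercube with minimum degree $k$ has at least $2^k$ vertices, as one sees by splitting along a nonconstant coordinate and using induction. So every nonempty subgraph of $G(R)$ has a vertex of degree at most $\log M$.

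We repeatedly remove a vertex of minimum degree, breaking ties by key, and direct its remaining edges away from it. The resulting orientation depends only on $R$, and all its outdegrees are at most $\log M$.

Let $F\subseteq R'$ and $i\notin R'$. The pair $(R',F)$ *predicts* $i$ if $F\cup\{i\}$ is a vertex of $G(R'\cup\{i\})$, and either $F$ is not a vertex of this graph or the edge between the two sets is directed towards $F\cup\{i\}$.

**Lemma 4.5.** *Let $S\in\mathcal C(R)$, and let $R'$ be a uniformly random subset of $R$. Call $i\in R\setminus R'$ a mistake if exactly one of the statements "$i\in S$" and "$(R',S\cap R')$ predicts $i$" holds. The expected number of mistakes is at most $\log M$.*

*Proof.* Let $i$ be a mistake for $R'$, and put $R''=R'\cup\{i\}$. The set $S\cap R''$ is a vertex of $G(R'')$. By the definition of prediction, it has an outgoing edge that changes item $i$. For a fixed $R''\subseteq R$, this happens for at most $\log M$ items $i\in R''$. Hence the total number of mistakes over all $R'\subseteq R$ is at most $2^{|R|}\log M$. $\square$

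### 4.4. How to round or cut

We can now prove Lemma 4.2. Put $y=\alpha x$, $N_0=\{i:y_i>1/3\}$, and $N_1=N\setminus N_0$. The procedure has five steps.

1. Form $Y$ by including every $i\in N_1$ independently with probability $y_i$, and let $R=N_1\setminus Y$. If $R$ contains no solution, then $N_0\cup Y$ is a blocker. In that case return it if its cost is at most $12\alpha\,(a\cdot x)$, and stop. If $R$ contains a solution, let $S$ be the solution of smallest key in $\mathcal C(R)$.

2. Split $N_1$ uniformly at random into parts $P_1$ and $P_2$. For $k=1,2$, let $D_k$ be the set of items in $P_k$ that are predicted by $(R\cap P_{3-k},\,S\cap P_{3-k})$. Note that $D_k$ may contain items of $Y$.

3. Form $Y'$ by including every $i\in R$ independently with probability $y_i/(1-y_i)\le1/2$. Give every item an independent uniform slot and an independent uniform color, red or blue. For each $k$ and each color we obtain a reservoir on $D_k$. Its holes are the items of that color in $D_k\cap Y$, and its spares are the items of that color in $D_k\cap Y'\cap S$.

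4. For each $k$, let $g_k$ be the larger of the two gains. Call a reservoir that attains it the *donor*, with ties going to red, and call the other one the *working reservoir*. Give the working reservoir the largest tolerance $\delta_k\in\mathcal T$ with $n\delta_k\le g_k$. Since $g_k$ is an integer between 0 and $c(N)$,
$$n\delta_k\le g_k\le2n\delta_k. \tag{4}$$

5. For $i\in D_k$ set $w_i=12\tau_i$, where $\tau_i$ is the repair time in the working reservoir on $D_k$. Set $w_i=1$ on $S\setminus(D_1\cup D_2)$, and $w_i=0$ elsewhere. Return $w$ if $w\cdot x<1$.

All steps take polynomial expected time.

**Lemma 4.6.** *The vector $w$ constructed in step 5 is always a cut.*

*Proof.* Its entries have the required form. Given $X$ with $w(X)<1$, we transform $S$ into a solution that avoids $X$.

First take sets $U,V$ that attain the gain of the donor on $D_1$, and replace $U$ by $V$ in $S$. This keeps the sum and lowers the weight by $g_1$. The marked items of the working reservoir have the other color, so its spares are still in the set and its holes are still outside.

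Since $\tau(X\cap D_1)<1/12$, Lemma 4.3 now removes all items of $X\cap D_1$, including any that were just added. It keeps the sum and raises the weight by at most $n\delta_1\le g_1$. We obtain a solution that avoids $X\cap D_1$ and agrees with $S$ outside $D_1$.

Repeat this on $D_2$. The resulting solution avoids $X\cap(D_1\cup D_2)$. Its items outside $D_1\cup D_2$ have $w_i=1$ and so do not belong to $X$. Hence $X$ is not a blocker. $\square$

For the analysis only, we define $w$ also when $R$ contains no solution, by running steps 2–5 with the canonical set $S=\emptyset$.

**Lemma 4.7.** $\mathbb E[w\cdot x]\le1/4$.

*Proof.* For $k=1,2$ define
$$\mu_k=\big|(D_k\cap R)\,\triangle\,(S\cap P_k)\big|,\qquad \lambda_k=\sum_{i\in D_k}\frac{y_i}2\,\tau_i .$$
The set $S$ depends only on $Y$. Lemma 4.5, applied for each fixed $Y$, therefore gives $\mathbb E\mu_k\le\log M$. We now bound $\mathbb E\lambda_1$; the case $k=2$ is symmetric.

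Condition on the partition and on $Y\cap P_2$. Every $F\in\mathcal C(R\cap P_2)$ determines a *candidate* $D$, namely the set of items in $P_1$ predicted by $(R\cap P_2,F)$. There are at most $M$ candidates, and $D_1$ is always one of them.

For a candidate $D$, a color, and a tolerance $\delta\in\mathcal T$, define an *ideal* reservoir on $D$ with the slots from step 3. Its holes are the items of that color in $D\cap Y$, and its spares are the items of that color in $D\cap Y'$. Under our conditioning it is distributed exactly as in Lemma 4.4, with $z_i=y_i/2$. Let $\Phi$ be the sum of $\mathbf 1_{\{g\le2n\delta\}}\exp(\Lambda/8)$ over these at most $2|\mathcal T|M$ ideal reservoirs. Applying Lemma 4.4 and then removing the conditioning, we get
$$\mathbb E\,\Phi\le4|\mathcal T|M^2. \tag{5}$$

Let $\mathcal A$ be the event that $D_1\cap Y'\subseteq S$. On this event, the working reservoir on $D_1$ is one of the ideal reservoirs, and by (4) its gain is at most $2n\delta_1$. Therefore
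$$\mathbf 1_{\mathcal A}\exp(\lambda_1/8)\le\Phi. \tag{6}$$

Now condition on the partition and on all of $Y$. This fixes $S$, $D_1$, and $\mu_1$. The event $\mathcal A$ says that $Y'$ misses the set $(D_1\cap R)\setminus S$, which has at most $\mu_1$ items. So $\mathcal A$ has conditional probability at least $2^{-\mu_1}$. It is also conditionally independent of $\lambda_1$, because $\lambda_1$ depends on $Y'$ only through $Y'\cap S$. Together with (5) and (6), this yields the unconditional bound
$$\mathbb E\big[2^{-\mu_1}\exp(\lambda_1/8)\big]\le4|\mathcal T|M^2 .$$
By Jensen's inequality,
$$\mathbb E\lambda_1\le8\big(\ln(4|\mathcal T|M^2)+\ln2\cdot\mathbb E\mu_1\big)\le8\ln(4|\mathcal T|M^3)\le8L .$$

Finally, $S\setminus(D_1\cup D_2)$ has at most $\mu_1+\mu_2$ items, each with $y_i\le1/3$. Thus
$$\mathbb E[w\cdot y]\le24\,\mathbb E[\lambda_1+\lambda_2]+\tfrac13\,\mathbb E[\mu_1+\mu_2]\le385L=\alpha/4 .$$
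Dividing by $\alpha$ completes the proof. $\square$

The expected cost of $N_0\cup Y$ is at most $3\alpha\,(a\cdot x)$. By Markov's inequality, this cost exceeds $12\alpha\,(a\cdot x)$ with probability at most $1/4$. By Lemma 4.7, the event $w\cdot x\ge1$ also has probability at most $1/4$. If neither event occurs, the procedure returns a blocker or, by Lemma 4.6, a violated cut. This proves Lemma 4.2, and with it Theorem 4.1.

## 5. Approximability of the bilevel knapsack problem

**Theorem 5.1.** *For knapsack interdiction in binary encoding and $0<\varepsilon\le1$, there is a Las Vegas algorithm that finds a set $X$ with*
$$\mathrm{val}(X)\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad a(X)\le O(\log(n/\varepsilon))\cdot A .$$
*Its expected running time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* Let $k=\lceil n/\varepsilon\rceil$. For an integer threshold $u\ge0$ we define a one-dimensional instance of BLOCKING with the given costs, weights, budget, and capacity.

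- If $u\ge1$, let $v_i=\min\{k+1,\lfloor kb_i/u\rfloor\}$.
- If $u=0$, let $v_i=k+1$ for $b_i>0$, and $v_i=0$ otherwise.
- Let $T=\{k+1,\dots,n(k+1)\}$.

Then $M\le n(k+1)+1$, so that $\log M=O(\log(n/\varepsilon))$.

Every solution has profit above $u$. Hence, if $\mathrm{OPT}\le u$, an optimal move of the leader is a blocker of cost at most $A$.

Conversely, let $X$ be a blocker, and let $S\subseteq N\setminus X$ satisfy $c(S)\le B$. Then $v(S)\le k$, so no item of $S$ has $v_i=k+1$. It follows that
$$b(S)\le(v(S)+n)\,u/k\le(1+\varepsilon)u .$$
Theorem 4.1 therefore either shows that $\mathrm{OPT}>u$, or supplies a set $X$ of the desired cost with $\mathrm{val}(X)\le(1+\varepsilon)u$.

We perform a binary search. It maintains an integer $u^-<\mathrm{OPT}$, an integer $u^+>u^-$, and a set $X$ of the desired cost with $\mathrm{val}(X)\le(1+\varepsilon)u^+$. Initially $u^-=-1$, $u^+=b(N)$, and $X=\emptyset$. At the end $u^+=u^-+1\le\mathrm{OPT}$. $\square$

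**Corollary 5.2.** *For DNeg there is a Las Vegas algorithm that matches the optimum with budget factor $O(\log(nB))$, in expected time polynomial in $B$ and the input length.*

*Proof.* Take $\varepsilon=1/(B+1)$. Since $\mathrm{OPT}\le B$, the integer $\mathrm{val}(X)$ is smaller than $\mathrm{OPT}+1$. $\square$

The method also tolerates further constraints on the follower, with coefficients of either sign.

**Corollary 5.3.** *Consider knapsack interdiction in which the follower must also obey $d$ linear constraints, all of which hold for the empty set. Suppose that their coefficients and the profits are integers of absolute value at most $\Gamma\ge1$. Then a Las Vegas algorithm matches the optimum with budget factor $O((d+1)\log(n\Gamma))$, in expected time polynomial in $(n\Gamma)^{d+1}$ and the input length.*

*Proof.* Let $v_i$ consist of $b_i$ and the $d$ coefficients of item $i$, so that $M\le(2n\Gamma+1)^{d+1}$. For a threshold $u\geq 0$, let $T$ contain the integer vectors in $[-n\Gamma,n\Gamma]^{d+1}$ that satisfy the $d$ constraints and have profit above $u$. The blockers are exactly the sets $X$ with $\mathrm{val}(X)\le u$. Apply Theorem 4.1 within the same binary search. $\square$

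## 6. Conclusions

The unary hardness of DNeg discovered in [4] survives every constant increase of the leader's budget, but a logarithmic increase overcomes it. Unless NP has randomized quasi-polynomial time algorithms, the best budget factor for randomized polynomial time lies between $(\log(nB))^{1-\eta}$, for every fixed $\eta>0$, and $O(\log(nB))$. The upper bound depends on the item vectors only through the number of their subset sums.

Three questions remain open. The first is whether the algorithm can be derandomized. The second is whether a lower bound of $\Omega(\log(nB))$ follows from P $\ne$ NP alone. The third is whether the factor in Theorem 5.1 can be replaced by $O(\log(2/\varepsilon))$, independently of $n$.
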